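# Steering Provably Beats Probing: Global Convergence and the Exact Sample Exponent of Steer-to-Detect

Claude

*Autonomous unpublished manuscript*

## Abstract

Steer-to-Detect (S2D), due to Liang and Li, detects machine-generated text by adding one learned vector to the hidden states of a frozen observer and comparing class means. Its theory leaves open whether training finds a good vector, and whether steering can do anything that a probe cannot. We answer both questions in a model where two token distributions in $\mathbb R^d$ first differ in their $k$-th moments, inside an unknown low-dimensional subspace. The observer is a frozen polynomial feature map followed by a frozen softmax head. From a random start, $O(\log d)$ gradient steps find a nearly optimal steering vector. We determine the exact sample exponent of this procedure as a function of the observer. For the best observers, $O(d^{k/2}\log^2 d)$ labelled tokens suffice, which matches the low-degree computational barrier. A linear probe needs $\Omega(d^k)$ to separate the classes, on any frozen representation of any width.

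## 1 Introduction

A frozen language model can be used as a detector in two ways. *Probing* fits a classifier to its hidden representations. *Steering* first adds a learned vector to the hidden states, which changes the representations that later layers produce. Liang and Li [1] showed that steering, followed by a comparison with two class prototypes, is a strong detector of LLM-generated text.

Their analysis bounds the cost of estimating the prototypes and the threshold at a given steering vector. They note that it does not establish global convergence or compare with the best vector. They also note that their experiments do not fully separate the effect of steering from that of the readout, and they find that performance varies widely between observers. This leads to our question: ***Does learning a steering vector give a detector power that probing lacks, and how many labelled samples does it take?***

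**Our Contributions.** We give an end-to-end theory in a model with a hidden difference of order $k$.

- Gradient ascent from a random start reaches a nearly optimal steering vector. The resulting test has level $\alpha$ and Type II error $O(1/(\alpha T))$ on texts of length $T$, with a constant independent of $d$ (Theorem 3.1).
- For one hidden direction, finitely many multiples of the learned vector approach the Neyman–Pearson power on the raw tokens (Corollary 3.2).
- Our sample exponent is exact for the algorithm, and it depends on the observer (Theorem 3.3).
- Linear probes need quadratically more data than steering the best observer. For low-degree observers, no readout of the unsteered output has vanishing error (Theorem 3.4).

In the table below, $p$ and $\tau$ are the degree and scale of the observer, and $m=\min(p,k-1)$.

| Method | Labelled tokens |
|---|---|
| Linear probe on any frozen representation | $\Omega(d^k)$ |
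| Steering, $\tau=d^\gamma$ with $1/2<\gamma\le1$ | $d^{\,k-1-(1-\gamma)(m-1)+o(1)}$, necessary and sufficient |
| Steering, $p\ge k-1$ and $\tau$ a large constant times $\sqrt d$ | $O(d^{k/2}\log^2d)$ |
| Low-degree polynomial tests (known) | $\tilde\Omega(d^{k/2})$ |

### 1.1 Related Works

**Steering and Attention.** Park et al. [2] used steering with class prototypes to detect hallucinations. The closest theory concerns learned attention queries. Oymak et al. [3] and Barnfield et al. [4] prove advantages over linear classifiers when a few tokens carry a mean shift. Maulen-Soto and Boyer [5] show that population training of attention on Gaussian tokens performs PCA. These are differences of order one or two. For Gaussian signals of order $k\ge3$, the SGD analysis of attention by Arnaboldi et al. [6] gives $d^{k-1}$ samples, as for a single neuron [7]. To our knowledge, no $d^{k/2}$ guarantee was known for steering or prompt tuning.

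**Learning Hidden Directions.** The exponent $k/2$ is attained on Gaussian data by landscape smoothing [8], weight perturbation [9], averaged Langevin dynamics [10] and spectral methods [11, 12]. Here it comes from plain gradient steps on one vector, and the background distribution is unknown and need not be Gaussian.

Three earlier ideas are close to our mechanism. Chen et al. [13] showed that a frozen nonlinear layer can lower a sample exponent. The higher-degree terms of our landscape play the role of the smoothing in [8]. Our product of two independent batch means plays the role of the U-statistic in [12]. Our bound for probes adapts the dimension argument of [14, 15].

## 2 Setting: Steering a Frozen Observer

**Problem Formulation.** A text $X=(x_1,\dots,x_T)$ consists of $T\ge3$ i.i.d. tokens in $\mathbb R^d$, where $d\ge3$. Class $0$ is human-written and class $1$ is machine-generated. In class $y$, a token is
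$$x=Uz+\xi,\qquad z\sim\nu_y,\qquad \xi\sim Q,$$
with $z$ and $\xi$ independent. The matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns, and $Q$ is supported on their orthogonal complement. The learner knows none of $U,Q,\nu_0,\nu_1$.

**Assumption 1 (Background).** $Q$ is centered and satisfies the Poincaré inequality $\operatorname{Var}_Qf\le K\,\mathbb E_Q|\nabla f|^2$.

**Assumption 2 (Hidden Difference).** Both $\nu_y$ satisfy $\mathbb Ee^{|z|/K}\le2$. Their moments agree below some order $k\ge2$. The tensor $D=\mathbb E_1z^{\otimes k}-\mathbb E_0z^{\otimes k}$ satisfies $D[a^{k-1}]\ne0$ for all $a\neq0$.

Here $D[a^j]$ denotes contraction with $j$ copies of $a$. The last condition holds for generic $D$. When $r=1$, it holds for every pair $\nu_0\ne\nu_1$, with $k$ the first order at which their moments differ.

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|_q$ for $L^q$ norms. Constants $c,C,c_1,C_1$ depend only on $k,r,K,\nu_0,\nu_1$ and the degree $p$ below.

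### 2.1 Representation Extraction and Steering

The lower layers of the observer map each token to the hidden state
$$\psi(x)=\big(\tau^{-j/2}x^{\otimes j}\big)_{j=1}^p .$$
The scale $\tau$ controls how quickly the higher-degree features decay. The choice $\tau=d$ is the usual scaling of dot-product kernels, and $\tau=\sqrt d$ is that of attention logits.

Next comes one softmax head, read at a final position with a fixed state $h_0$. Its key map satisfies $W_K\psi(x)=x$, and its value map is the identity. Its query map satisfies $W_QW_Q^\top=I_d$ and $W_Qh_0=0$. The unsteered head therefore performs mean pooling.

Now add the same vector $\mathbf v$ at every position and put $\theta=W_Q\mathbf v$. The shift of the keys cancels in the softmax. The output is $F_\theta(X)+\mathbf v$, where
$$F_\theta(X)=\sum_{t=1}^T\pi_t\,\psi(x_t),\qquad \pi_t=\frac{e^{\langle\theta,x_t\rangle}}{\sum_se^{\langle\theta,x_s\rangle}}.$$
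The offset $\mathbf v$ cancels from differences of class means and shifts all scores equally. We therefore work with $\theta$, taking $\mathbf v=W_Q^\top\theta$.

### 2.2 Phase I: Learning the Steering Vector

The objective is the separation of the class means:
$$\Delta(\theta)=\mathbb E_1F_\theta-\mathbb E_0F_\theta,\qquad J(\theta)=\tfrac12|\Delta(\theta)|^2 .$$
A *batch* consists of $n$ fresh texts from each class, and $\hat\Delta(\theta)$ is its difference of empirical class means. Draw $\theta_0$ uniformly from the sphere of radius $\lambda$. At each of $S$ steps, one batch gives the prototypes and a second gives the gradient:
$$g_s=\nabla_\theta\big\langle\hat\Delta(\theta_s),\hat\Delta'(\theta)\big\rangle\Big|_{\theta=\theta_s},\qquad \theta_{s+1}=\lambda\,\frac{\theta_s+\eta g_s}{|\theta_s+\eta g_s|}.\tag{1}$$

**Remark 2.1 (Relation to the original update).** Unlike [1], we fix the norm of the steering vector, and we refit the prototypes before each step instead of keeping a moving average. We also use a limit of their normalized logistic objective. Append a constant coordinate $B$ to the output before normalizing it. At inverse temperature $\beta$, their gradient on a balanced batch is then $\frac{\beta}{4B^2}g_s+O(B^{-4})$ as $B\to\infty$. Our theorems concern (1).

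### 2.3 Phase II: Detection

Compute $\hat\Delta(\theta_S)$ on one more batch, and score a text by
$$\mathcal S(X)=\langle\hat\Delta(\theta_S),F_{\theta_S}(X)\rangle.$$
Take $n_2\ge1/\alpha$ fresh human-written texts. Declare $X$ machine-generated if $\mathcal S(X)$ exceeds the $\lceil(1-\alpha)(n_2+1)\rceil$-th smallest of their scores. Error probabilities are taken over these calibration texts and the test text.

We measure the separability of a score by its Fisher ratio,
$$\operatorname{sep}(\mathcal S)=\frac{(\mathbb E_1\mathcal S-\mathbb E_0\mathcal S)^2}{\operatorname{Var}_0\mathcal S+\operatorname{Var}_1\mathcal S}.$$

## 3 Theoretical Analysis

The proofs are in Appendices A and B. Put
$$m=\min(p,k-1),\qquad N_\star=d^{\,k-m}\tau^{m-1},\qquad H_\star=\frac d{\tau N_\star}=\tau^{-m}d^{-(k-1-m)}.$$

**Global Convergence and Power.**

**Theorem 3.1.** *Under Assumptions 1 and 2, there are constants $\lambda_0,C>0$ with the following property. For every $\lambda\in(0,\lambda_0]$ and $\delta\in(0,1)$ there is a number $L$, independent of $d,T,\tau,U,Q$, such that if*
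$$\tau\ge L\sqrt d,\qquad \eta\ge1/H_\star,\qquad S\ge L\log d,\qquad nT\ge LSN_\star,$$
*then the following hold with probability at least $1-\delta$.*

*(a) The angle between $\theta_S$ and the hidden subspace is at most $C\lambda$.*

*(b) $J(\theta_S)\ge C^{-1}\max_{|\theta|\le\lambda}J(\theta)$. If $r=1$, the factor $C^{-1}$ improves to $1-C\lambda$.*

*(c) $\operatorname{sep}(\mathcal S)\ge T/L$. The detector has Type I error at most $\alpha$ and Type II error at most $12L/(\alpha T)$.*

For $T\le N_\star$, training uses $O(N_\star\log^2d)$ tokens in total. A bare attention head ($p=1$) already detects differences of every order, with $N_\star=d^{k-1}$. Each further degree of frozen nonlinearity divides $N_\star$ by $d/\tau$, until $p=k-1$. For $p\ge k-1$ and $\tau=L\sqrt d$, the total is $O(d^{k/2}\log^2d)$.

The mechanism is as follows. Steering tilts the token distribution exponentially. If $\theta$ has a component of size $\rho$ in the hidden subspace, the tilt moves the order-$k$ difference into the degree-$i$ features, with amplitude $\tau^{-i/2}\rho^{k-i}$. Near the random start, the features of degree $m$ supply the gradient. At the end, the linear features carry the signal, and they are cheap to estimate.

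**Neyman–Pearson Power.** Liang and Li suggest using several steering vectors. Multiples of a single learned vector are enough to compete with the best possible test.

**Corollary 3.2.** *Let $r=1$, and fix $T\ge3$ and $\alpha,\varepsilon,\delta\in(0,1)$. There are $\lambda>0$, a finite set of strengths $s$ and a number $n_3$, all independent of $d$, such that the following holds under the conditions of Theorem 3.1. From $n_3$ further labelled texts one can fit a randomized, nonlinear readout of the outputs $F_{s\theta_S/\lambda}(X)$. With probability at least $1-2\delta$, it has level $\alpha$ and power within $\varepsilon$ of the Neyman–Pearson test that sees $X$ and knows both distributions.*

**The Exact Effect of the Observer.** The dependence on $p$ and $\tau$ in Theorem 3.1 cannot be improved.

**Theorem 3.3.** *Let $r=1$ and $U=u$, and let $Q$ be standard Gaussian on $u^\perp$. Fix $\lambda\le\lambda_0$, $\gamma\in(1/2,1]$ and $\varepsilon\in(0,1/2)$, and let $\tau=d^\gamma$. Suppose $nT\le d^{-\varepsilon}N_\star$ and $S=d^{o(1)}$. Then, for every step size $\eta>0$, with probability tending to one as $d\to\infty$,*
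$$\max_{s\le S}|\langle u,\theta_s\rangle|\le d^{-1/2+\varepsilon}.$$

**Limits of Probing.** Call an instance *Gaussian* if $r=1$, human tokens are $N(0,I_d)$, the ratio $d\nu_1/d\nu_0$ is bounded, and $u$ is uniform on the sphere. Such instances exist for every $k$: add to the Gaussian density a small multiple of the $k$-th Legendre polynomial on $[-1,1]$.

Let $\Phi$ map texts into a Hilbert space, with $\mathbb E_0|\Phi|^2<\infty$, and let it be chosen independently of $u$ and the data. It may come from any architecture and may concatenate all layers. A *linear probe* is a score $\langle w,\Phi(X)\rangle$ with $w$ in the span of the training representations. This covers differences of means, ridge regression, SVMs and $\ell_2$-regularized logistic regression.

**Theorem 3.4.** *Consider a Gaussian instance.*

*(a) For every $\Phi$, with probability at least $1-\delta$, every linear probe trained on $n$ texts per class satisfies*
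$$\operatorname{sep}\le C_{T,\delta}\sqrt{n/d^k}.$$
*If a score has kurtosis at most $\kappa$ in both classes and $\operatorname{sep}<1/(16\kappa)$, then its two errors sum to at least $1/(16\kappa)$ at every threshold.*

*(b) Let $p<k$, and fix $d$ and $u$. There is $c_d>0$ such that, for all large $T$, the two errors of every test based on the unsteered output $F_0(X)$ sum to at least $c_d$.*

Part (b) allows nonlinear readouts and unlimited training data. Under the conditions of Theorem 3.1, the same observer with a steering vector and a linear readout has vanishing error. The gain is therefore due to steering itself.

**The Computational Barrier.** The next bound is known in essence [11, 12]. We include its short proof.

**Proposition 3.5.** *In a Gaussian instance, let $\mathcal L$ be the likelihood ratio of $N$ machine tokens against $N$ human tokens, averaged over $u$. Let $\chi=\chi^2(\nu_1\|\nu_0)$. The projection of $\mathcal L$ onto polynomials of degree at most $q$ satisfies*
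$$\|\mathcal L^{\le q}\|_2^2\le\exp\big(\chi N(q/d)^{k/2}\big).$$

Thus polynomials of polylogarithmic degree cannot even detect that the classes differ from $d^{k/2-\varepsilon}$ tokens. This is the standard evidence [16], though not a proof, that no efficient method improves on the exponent attained by steering.

## 4 Discussion

In this model, a single steering vector performs feature learning. It halves the sample exponent of linear probing and reaches the low-degree barrier while every weight stays frozen. The observer determines the exponent through its degree and the decay of its features.

The model is idealized. Tokens are independent, the lower layers are polynomial, and one attention layer follows the intervention. We have not treated singular tensors $D$ or prototypes that lag behind the steering vector. Whether feature decay explains the differences between real observers reported in [1] is an empirical question that we have not tested.

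## A Proofs for Global Convergence

Write $\theta=Ua+b$ with $U^\top b=0$, and put $\rho=|a|$ and $N=nT$. Let $\partial_e$ denote the derivative in $\theta$ along a unit vector $e$. The local growth rate of $\rho$ will be
$$H=H(\rho)=\sum_{i=1}^m\tau^{-i}\rho^{2(k-1-i)}.$$

### A.1 Proof of Theorem 3.1

The proof rests on two lemmas. Both assume $|\theta|\le\lambda\le\lambda_0$ and $\sqrt d/\tau\le\lambda_0$, with $\lambda_0$ small.

**Lemma A.1 (Landscape).** *We have*
$$\langle a,\nabla_aJ\rangle\ge3c_1H\rho^2-CH\rho/\tau,\tag{2}$$
$$|\nabla_aJ|\le CH(\rho+1/\tau),\qquad|\nabla_bJ|\le CH(\rho^2+1/\tau),\tag{3}$$
$$cH\rho^2\le|\Delta|^2\le CH(\rho^2+1/\tau),\qquad|\partial_e\Delta|^2\le CH.\tag{4}$$
*If $r=1$, there is $A_T\in[c,C]$, independent of $\theta$, with*
$$\tau|\Delta|^2=A_T\rho^{2k-2}+O(\lambda^{2k-1}+\sqrt d/\tau).\tag{5}$$

**Lemma A.2 (Noise).** *In either class, the covariance $\Sigma$ of $F_\theta(X)$, or of $\partial_eF_\theta(X)$, satisfies*
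$$\|\Sigma\|_{\rm op}\le\frac C{T\tau},\qquad\|\Sigma\|_{\rm HS}\le\frac{C\sqrt d}{T\tau}.\tag{6}$$
*The gradient in (1) at $\theta$ has mean $\nabla J(\theta)$, and*
$$\operatorname{Var}\langle e,g\rangle\le C\Big(\frac H{N\tau}+\frac d{N^2\tau^2}\Big).\tag{7}$$

**Step 1: Initialization and noise.** Choose $c_\delta\le1/2$ such that $|U^\top\theta_0|\ge\underline\rho:=c_\delta\lambda/\sqrt d$ with probability at least $1-\delta/4$. Suppose the current iterate has $\rho\ge\underline\rho$. The term $i=m$ of $H$ gives $H\ge(c_\delta\lambda)^{2k}H_\star$. Hence
$$\epsilon:=\frac d{N\tau H}\le\frac{(c_\delta\lambda)^{-2k}}{LS}.$$
Let $\zeta=g-\nabla J$. Summing (7) over coordinates gives
$$\mathbb E|\zeta|^2+d\,\mathbb E|U^\top\zeta|^2\le CH^2(\epsilon+\epsilon^2).$$
Put $w=c_1\min(c_\delta\lambda,\lambda^2/2)$. For large $L$, Markov's inequality shows that
$$|\zeta|\le wH\quad\text{and}\quad|U^\top\zeta|\le wH/\sqrt d\tag{8}$$
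hold with conditional probability at least $1-\delta/(4S)$.

**Step 2: Contraction of the angle.** Assume (8), and write $\theta+\eta g=Ua^++b^+$. Since $1/\tau\le\underline\rho/(Lc_\delta\lambda)$, (2) gives $\langle a,\nabla_aJ\rangle\ge2c_1H\rho^2$ for large $L$. Taking the inner product of $a^+$ with $a/\rho$ yields
$$|a^+|\ge\rho(1+c_1\eta H).$$
By (3) and (8), again for large $L$,
$$|b^+|\le|b|+\eta H(C\rho^2+c_1\lambda^2).$$
Let $t=|b|/\rho$ be the tangent of the angle to the hidden subspace. Normalization does not change it. Put $\mu=c_1\eta H/(1+c_1\eta H)$. Since $\lambda/\rho\le1+t$ and $\lambda\le1/2$,
$$t^+\le(1-\mu)t+\mu\big(C\rho+\lambda^2/\rho\big)\le(1-\mu)t+\mu\big(t/2+C_1\lambda\big).$$
Equivalently,
$$t^+-2C_1\lambda\le(1-\mu/2)(t-2C_1\lambda).\tag{9}$$

Shrink $\lambda_0$ so that $3C_1\lambda_0\le1$. Then $t^+\le\max(t,1)$. Because $\rho=\lambda/\sqrt{1+t^2}$, the condition $\rho\ge\underline\rho$ persists. By induction, (9) holds at all $S$ steps with probability at least $1-\delta/2$.

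As $\eta H_\star\ge1$, the number $\mu$ is bounded below independently of $d$, $T$ and $\tau$. Initially $t\le\sqrt d/c_\delta$. Thus $t\le3C_1\lambda$ after $S\ge L\log d$ steps. This proves (a).

**Step 3: Optimality.** At $\theta_S$ we have $\rho\ge\lambda/2$ and $\rho^2\ge\lambda^2(1-C\lambda^2)$. Take $L\ge\lambda^{-2k}$. By (4), $J\le CH(\lambda)\lambda^2$ on the whole ball, while $J(\theta_S)\ge cH(\lambda)\lambda^2$. For $r=1$, use (5) instead. This proves (b).

**Step 4: Detection.** Condition on $\theta_S$. By (4), $c\lambda^{2k-2}/\tau\le|\Delta|^2\le C/\tau$.

The gap $\mathbb E_1\mathcal S-\mathbb E_0\mathcal S$ equals $\langle\hat\Delta,\Delta\rangle$. Over the last batch it has mean $|\Delta|^2$ and, by (6), variance at most $C|\Delta|^2/(N\tau)$. For large $L$, it therefore exceeds $|\Delta|^2/2$ with probability at least $1-\delta/4$.

The variance of the score in class $y$ is $\langle\hat\Delta,\Sigma_y\hat\Delta\rangle$, where $\Sigma_y=\operatorname{Cov}_yF_{\theta_S}$. By (6) and $N\ge d$, its expectation is at most
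$$\frac{C|\Delta|^2}{T\tau}+\frac{Cd}{TN\tau^2}\le\frac C{T\tau^2}.$$
Markov's inequality now gives $\operatorname{sep}(\mathcal S)\ge T/L$, outside a further event of probability $\delta/4$.

The Type I bound follows from exchangeability. For the Type II bound, let $h$ be the midpoint of the two mean scores. By Chebyshev's inequality, a score falls on the wrong side of $h$ with probability at most $q=4L/T$. The threshold exceeds $h$ only if at least $\lfloor\alpha(n_2+1)\rfloor\ge\alpha n_2/2$ calibration scores do. This has probability at most $2q/\alpha$. The Type II error is thus at most $q+2q/\alpha\le12L/(\alpha T)$. ∎

### A.2 Proof of Lemma A.1

Since $\langle x,x'\rangle=\langle z,z'\rangle+\langle\xi,\xi'\rangle$, the map $\psi$ is isometric to the orthogonal sum of the blocks
$$\psi_{il}=\binom{i+l}i^{1/2}\tau^{-(i+l)/2}\,z^{\otimes i}\otimes\xi^{\otimes l},\qquad1\le i+l\le p.$$
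Put $\omega_t=T\pi_t$. By symmetry among the tokens, the blocks of $\Delta$ are
$$\Delta_{il}=(\mathbb E_1-\mathbb E_0)[\omega_1\psi_{il}(x_1)].$$
Define
$$\sigma_{il}^2=\tau^{-i}(\sqrt d/\tau)^l\quad(i\ge1),\qquad\sigma_{0l}^2=1/\tau.$$

**Step 1: Size of each block.** Every derivative of $\Delta_{il}$ of order at most $k+1$ along unit vectors has norm at most $C\sigma_{il}$. To see this, pair it with a unit tensor and apply Cauchy–Schwarz with Lemmas A.3 and A.4. When $i=0$, first center $\psi_{0l}$. This does not change $\Delta_{0l}$, because $\mathbb E_y\omega_1=1$ and $\xi$ has the same law in both classes.

At $a=0$, an $a$-derivative of $\omega_1$ of order $j$ is a homogeneous polynomial of degree $j$ in $(z_1,\dots,z_T)$. Its coefficients depend only on $b$ and the $\xi_t$. Monomials of degree below $k$ have the same expectation in both classes. So the $a$-derivatives of $\Delta_{il}$ of order $j<k-i$ vanish at $a=0$, for every $b$. Taylor's theorem gives
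$$|\Delta_{il}|+\|\nabla_b\Delta_{il}\|_{\rm op}\le C\sigma_{il}\rho^{(k-i)_+},\qquad\|\nabla_a\Delta_{il}\|_{\rm op}\le C\sigma_{il}\rho^{(k-i-1)_+}.\tag{10}$$

**Step 2: The main blocks.** Let $1\le i\le m$ and $j=k-i$. Consider the $a$-derivative of $\Delta_{i0}$ of order $j$ at $\theta=0$. It involves monomials of total degree $k$, each containing a factor from $z_1$. By independence, such a monomial has different expectations in the two classes only if all its factors come from $z_1$. The Taylor term of order $j$ is therefore $\tau^{-i/2}P_i(a)$, where
$$P_i(a)=\frac{c_{j,T}}{j!}D[a^j],\qquad c_{j,T}=\frac{d^j}{dh^j}\,\frac{Te^h}{e^h+T-1}\bigg|_{h=0}.$$
By Assumption 2, compactness and Lemma A.5, $c\rho^j\le|P_i(a)|\le C\rho^j$.

Write $\Delta_{i0}=\tau^{-i/2}(P_i+R_i)$. The $a$-derivatives of $R_i$ of order below $j$ vanish whenever $a=0$. Those of order $j$ vanish at $\theta=0$, so they are $O(\lambda)$ on the ball by Step 1. Hence
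$$|R_i|\le C\lambda\rho^j,\qquad\|\nabla_aR_i\|_{\rm op}\le C\lambda\rho^{j-1}.$$
The polynomial $P_i$ is homogeneous of degree $j$. For small $\lambda_0$ we therefore get
$$|\Delta_{i0}|^2\ge c\tau^{-i}\rho^{2j},\qquad\big\langle a,\nabla_a\tfrac12|\Delta_{i0}|^2\big\rangle\ge c\tau^{-i}\rho^{2j}.$$
Summed over $i\le m$, each right-hand side equals $cH\rho^2$.

**Step 3: The other blocks.** By (10), their contributions to $|\nabla_aJ|$ are bounded as follows.

- Blocks with $1\le i\le m$ and $l\ge1$ contribute at most $C(\sqrt d/\tau)H\rho$.
- Blocks with $i=0$ contribute at most $C\rho^{2k-1}/\tau\le C\lambda^2H\rho$.
- Blocks with $i\ge k$ occur only if $m=k-1$, and then $H\ge\tau^{-(k-1)}$. They contribute at most $C\tau^{-k}\le CH/\tau$.

For small $\lambda_0$, Step 2 absorbs the first two contributions. This proves (2). Summing (10) over the same groups and the main blocks gives (3) and the upper bounds in (4). These upper bounds also hold for any subset of the blocks. The lower bound in (4) comes from Step 2.

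If $r=1$, then $\tau|\Delta_{10}|^2=A_T\rho^{2k-2}+O(\lambda^{2k-1})$, where $A_T=(c_{k-1,T}D/(k-1)!)^2$. By (10), the other blocks contribute $O(\sqrt d/\tau+\lambda^{2k})$ to $\tau|\Delta|^2$. This proves (5). ∎

### A.3 Proof of Lemma A.2

Fix a class, and let $\tilde\psi_t=\psi(x_t)-\mathbb E\psi(x_t)$. A superscript $(s)$ means that token $s$ is deleted, so that $\omega_t^{(s)}=(T-1)\pi_t^{(s)}$. From $F=(1-\pi_s)F^{(s)}+\pi_s\psi(x_s)$ we obtain, for $G=F_\theta$ and for $G=\partial_eF_\theta$,
$$G-G^{(s)}=\frac1T\Big(V_s\tilde\psi_s-\frac1{T-1}\sum_{t\ne s}V_{st}\tilde\psi_t\Big).$$
In the first case $V_s=\omega_s$ and $V_{st}=\omega_s\omega_t^{(s)}$. In the second case they are the derivatives of these quantities. All have bounded $L^4$ norm by Lemma A.4.

The Efron–Stein inequality [18, Theorem 3.1] gives $\operatorname{Var}f\le\sum_s\mathbb E(f-f_s)^2$ whenever $f_s$ does not depend on token $s$. Apply it to linear functionals of $G$, and use Jensen's inequality and symmetry. This yields
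$$\Sigma\preceq\frac2T\,\mathbb E\big[W\,\tilde\psi_1\otimes\tilde\psi_1\big],\qquad W=V_1^2+V_{21}^2,\qquad\|W\|_2\le C.$$

For a unit vector $B$, Lemma A.3 gives
$$\mathbb E\,W\langle B,\tilde\psi_1\rangle^2\le C\|\langle B,\tilde\psi_1\rangle\|_4^2\le C/\tau.$$
This is the operator bound. Next, let primes denote an independent copy. Then
$$\big\|\mathbb E[W\tilde\psi_1\otimes\tilde\psi_1]\big\|_{\rm HS}^2=\mathbb E\,WW'\langle\tilde\psi_1,\tilde\psi_1'\rangle^2\le C\|\langle\tilde\psi_1,\tilde\psi_1'\rangle\|_4^2.$$
Centering in both variables costs a factor of at most $4$, so Lemma A.3 gives
$$\|\langle\tilde\psi_1,\tilde\psi'_1\rangle\|_4\le4\sum_{j=1}^p\tau^{-j}\|\langle x,x'\rangle^j\|_4\le C\sum_{j=1}^p(\sqrt d/\tau)^j.\tag{11}$$
The Hilbert–Schmidt norm is monotone on positive operators, and (6) follows.

Finally, $\langle e,g\rangle=\langle\hat\Delta,\partial_e\hat\Delta'\rangle$ is an inner product of independent vectors with means $\Delta$ and $\partial_e\Delta$. Its mean is therefore $\partial_eJ$. If $\Gamma$ and $\Gamma'$ are the covariances of the two vectors, its variance is
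$$\langle\Delta,\Gamma'\Delta\rangle+\langle\partial_e\Delta,\Gamma\,\partial_e\Delta\rangle+\operatorname{tr}(\Gamma\Gamma').$$
Both covariances satisfy (6) with $N$ in place of $T$. Together with (4), this gives (7). ∎

### A.4 Useful Lemmas

**Lemma A.3.** *For unit $e$, the variable $\langle e,x\rangle$ has sub-exponential norm at most $C$. Independent tokens satisfy $\|\langle x,x'\rangle\|_q\le C_q\sqrt d$. For $i\ge1$ and every tensor $B$,*
$$\|\langle B,\psi_{il}\rangle\|_4\le C\sigma_{il}|B|.$$
*For $i=0$, the same bound holds after centering.*

*Proof.* Assumption 1 implies $\|f-\mathbb Ef\|_q\le Cq\,\|\,|\nabla f|\,\|_q$ under $Q$ for all $q\ge2$ [17, Proposition 2.5]. With $f$ linear and Assumption 2, this gives the first claim. Conditioning on $x'$ gives $\|\langle x,x'\rangle\|_q\le C_q\|\,|x'|\,\|_q\le C_q\sqrt d$. The same bound holds for $\langle\xi,\xi'\rangle$.

We show by induction on $l$ that $f=\langle B,\xi^{\otimes l}\rangle$ satisfies $\|f\|_4\le Cd^{l/4}|B|$. The case $l=0$ is trivial. For $l\ge1$ we may take $B$ symmetric, with slices $B_j$. Then
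$$\|f-\mathbb Ef\|_4^2\le C\sum_j\|\langle B_j,\xi^{\otimes(l-1)}\rangle\|_4^2\le Cd^{(l-1)/2}|B|^2.$$
Also $|\mathbb Ef|^2\le|B|^2\,\mathbb E\langle\xi,\xi'\rangle^l\le Cd^{l/2}|B|^2$, which completes the induction. The displayed inequality gives the claim for $i=0$. For $i\ge1$, condition on $z$ and use its bounded moments. ∎

**Lemma A.4.** *Let $|\theta|\le\lambda_0$. Then $1/\omega_1$, and all derivatives of $\omega_1$ of orders $0,\dots,k+2$ along unit vectors, have $L^8$ norm at most $C$. This holds for every number of tokens.*

*Proof.* Write $\omega_1=e^{\langle\theta,x_1\rangle}/Z$ with $Z=T^{-1}\sum_te^{\langle\theta,x_t\rangle}$. Each quantity in question is a sum of boundedly many products of boundedly many factors. Each factor is $1/Z$ or a derivative, possibly of order zero, of $Z$ or $e^{\pm\langle\theta,x_1\rangle}$. By convexity, $1/Z\le T^{-1}\sum_te^{-\langle\theta,x_t\rangle}$. For any fixed $q$ and small enough $\lambda_0$, Lemma A.3 and Minkowski's inequality bound every factor in $L^q$. Hölder's inequality finishes the proof. ∎

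These bounds also justify differentiation under the expectations above.

**Lemma A.5.** *For each $j\ge1$, $|c_{j,T}|$ is bounded above and bounded away from zero over $T\ge3$.*

*Proof.* Let $E_j$ be the Eulerian polynomial, defined by $\sum_{i\ge1}i^jh^i=hE_j(h)/(1-h)^{j+1}$. It has integer coefficients, and its leading and constant coefficients are $1$. Expanding in powers of $e^h/(T-1)$ gives
$$c_{j,T}=(1-1/T)^j\,E_j\big(-1/(T-1)\big).$$
The only possible rational roots of $E_j$ are $\pm1$. Hence $c_{j,T}\ne0$ for $T\ge3$. Moreover, $c_{j,T}\to1$ as $T\to\infty$. ∎

## B Proofs of the Remaining Results

### B.1 Proof of Corollary 3.2

Let $\hat u=\theta_S/\lambda$ and $y_t=\langle\hat u,x_t\rangle$. A linear functional of $F_{s\hat u}(X)$ gives
$$R_s(y)=\frac d{ds}\log\sum_te^{sy_t}.$$
The values $(R_s(y))_{s\in\mathbb Q}$ determine the multiset $\{y_t\}$. They therefore generate the symmetric Borel $\sigma$-field on $\mathbb R^T$. List all rational polynomials in finitely many of these values, clipped to $[0,1]$. This list is dense among symmetric randomized tests in $L^1$ of any finite measure.

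The Neyman–Pearson test $\phi^\star$ can be taken to be a symmetric function of $\mathbf z=(z_1,\dots,z_T)$, because the background has the same law in both classes. Let $\beta^\star$ be its power, and put $h=\varepsilon\alpha/16$. For each sign, some listed test evaluated at $\pm\mathbf z$ is within $h$ of $(1-\varepsilon/2)\phi^\star$ in $L^1$ under both classes. Cut the list after these two tests.

By Theorem 3.1(a), $\mathbb E|y\mp\mathbf z|^2\le CT\lambda^2$ for one of the signs. The listed tests are bounded and continuous, and the law of $\mathbf z$ does not depend on $d$. So for small $\lambda$, uniformly in $d$, some listed test of $y$ has size at most $\alpha-6h$ and power at least $\beta^\star-\varepsilon/2-2h$.

Choose $n_3$ so that, with probability at least $1-\delta$, all sizes and powers in the list are estimated within $2h$. Among tests of empirical size at most $\alpha-2h$, select one of largest empirical power. Its size is at most $\alpha$, and its power is at least $\beta^\star-\varepsilon/2-6h\ge\beta^\star-\varepsilon$. ∎

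### B.2 Proof of Theorem 3.3

Put
$$\varepsilon_1=\frac\varepsilon{4k},\qquad\varepsilon_2=\min\Big(\frac{\varepsilon_1}3,\frac{2\gamma-1}4\Big),\qquad\bar\rho=d^{-1/2+\varepsilon_1},\qquad\sigma=\frac{\sqrt d}{N\tau}.$$
Consider an iterate with $\rho\le\bar\rho$. Since $\tau\le d$ and $N\le d^{-\varepsilon}N_\star$,
$$H\le m\,d^{2k\varepsilon_1}H_\star\le m\,\sigma\sqrt d\,d^{-\varepsilon/2}.$$
By (3) and (7), it follows that
$$\mathbb E\langle e,g\rangle^2\le C\sigma^2\quad\text{for every unit }e.\tag{12}$$
Let $P$ project onto the orthogonal complement of a plane containing $u$ and $\theta$. We show that $|Pg|$ is much larger than $\sigma$. Split $g=g^{\rm lin}+g^{\rm hi}$ according to the degree-one and higher-degree parts of $\psi$.

**Step 1: The higher-degree part.** For this part, the sum in (11) starts at $j=2$. The last term of (7) therefore gains a factor $d/\tau^2$. The mean of $g^{\rm hi}$ has norm at most $CH$. Hence
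$$\mathbb E|g^{\rm hi}|^2\le C\sigma^2d\,\big(d^{-\varepsilon/2}+d^{1-2\gamma}\big).\tag{13}$$

**Step 2: The linear part.** We have $g^{\rm lin}=\tau^{-1}\hat C\hat m$, where
$$\hat m=\frac1n\sum_X\pm\sum_t\pi_tx_t,\qquad\hat C=\frac1n\sum_{X'}\pm\sum_{s,t}\Pi_{st}x_sx_t^\top,\qquad\Pi=\operatorname{diag}\pi-\pi\pi^\top.$$
The two sums run over the two batches, and the signs are the class labels.

Condition on all the projections $(I-P)x_t$. This fixes the attention weights, and the $Px_t$ remain independent standard Gaussians in dimension $d-2$. The vector $P\hat m$ is then an isotropic centered Gaussian, independent of $\hat C$, with coordinate variance at least $2/N$. In an orthonormal basis of the range of $P$, each off-diagonal entry of $P\hat CP$ has second moment $n^{-2}\sum_{X'}\|\Pi\|_{\rm HS}^2$. The conditional mean of $|Pg^{\rm lin}|^2$ is therefore at least $c\sigma^2dY$, where $Y$ is the average of $T\|\Pi\|_{\rm HS}^2$ over the second batch.

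Now $T\|\Pi\|_{\rm HS}^2\ge(\operatorname{tr}\Pi)^2=(\sum_{s\ne t}\pi_s\pi_t)^2$. Jensen's inequality and Lemma A.4 give
$$\mathbb E[1/Y]\le C\,\mathbb E(\omega_1\omega_2)^{-2}\le C.$$
Thus $Y\ge d^{-\varepsilon_2}$ except with probability $Cd^{-\varepsilon_2}$.

The Carbery–Wright inequality [19] states that a polynomial $f$ of degree at most $6$ in Gaussian variables satisfies $\mathbb P(|f|\le h\,\mathbb E|f|)\le Ch^{1/6}$. Apply it conditionally to $f=|Pg^{\rm lin}|^2$, and apply Markov's inequality to (12) and (13). With probability at least $1-Cd^{-\varepsilon_2/6}$,
$$|Pg|\ge\sigma d^{1/2-\varepsilon_2},\qquad|\langle u,g\rangle|\le\sigma d^{\varepsilon_2},\qquad|\langle\theta/\lambda,g\rangle|\le\sigma d^{\varepsilon_2}.$$

**Step 3: Iteration.** For every $\eta>0$ we have both $|\theta+\eta g|\ge\lambda\sin\angle(\theta,g)$ and $|\theta+\eta g|\ge\eta|Pg|$. On the event above, the next overlap therefore satisfies
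$$\rho^+\le\frac\rho{\sin\angle(\theta,g)}+\lambda\frac{|\langle u,g\rangle|}{|Pg|}\le(1+d^{4\varepsilon_2-1})\rho+d^{-1/2+2\varepsilon_2}.$$
Initially $\rho\le\bar\rho/4$ with probability tending to one. Since $2\varepsilon_2<\varepsilon_1$ and $S=d^{o(1)}$, induction and a union bound give $\rho\le\bar\rho$ at every step. ∎

### B.3 Proof of Theorem 3.4

Let $h_j$ be the coefficients of $d\nu_1/d\nu_0$ in the orthonormal Hermite basis. Then $h_0=1$, $h_j=0$ for $0<j<k$, and $\sum_{j\ge k}h_j^2=\chi$. For independent uniform unit vectors $u,u'$ and $j\ge2$, we will use
$$\mathbb E|\langle u,u'\rangle|^j\le(j/d)^{j/2}.\tag{14}$$

**(a)** Let $G_u$ be the likelihood ratio of a text, minus one. In $L^2(\mathbb P_0)$,
$$|\langle G_u,G_{u'}\rangle|=\Big|\Big(1+\sum_{j\ge k}h_j^2\langle u,u'\rangle^j\Big)^T-1\Big|\le(1+\chi)^T|\langle u,u'\rangle|^k.$$

Let $B$ bound $d\nu_1/d\nu_0$. Generate the training texts by rejection sampling from a sequence $Y_1,Y_2,\dots$ of human texts that is independent of $u$. This uses at most $2nB^T$ draws in expectation. With probability at least $1-\delta/2$, it uses at most $M=\lceil4nB^T/\delta\rceil$.

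On that event, every centered probe lies in the span $V$ of the centered functions $\langle\Phi(Y_i),\Phi(\cdot)\rangle$, $i\le M$. Its mean gap is its inner product with $G_u$, so $\operatorname{sep}\le\|P_VG_u\|_2^2$. The space $V$ is independent of $u$. By Cauchy–Schwarz and (14),
$$\mathbb E_u\|P_VG_u\|_2^2=\langle P_V,\mathbb E_uG_u\otimes G_u\rangle_{\rm HS}\le\sqrt{M\,\mathbb E\langle G_u,G_{u'}\rangle^2}\le C_T\sqrt{M/d^k}.$$
Markov's inequality gives the first claim.

For the second claim, let $Z$ be centered, with standard deviation $\sigma$ and kurtosis at most $\kappa$. Hölder's inequality gives $\mathbb EZ_+\ge\sigma/(2\sqrt\kappa)$. By the Paley–Zygmund inequality,
$$\mathbb P\big(Z\ge\sigma/(4\sqrt\kappa)\big)\ge1/(16\kappa),$$
and the same holds for $-Z$. Let $\sigma_y$ be the standard deviation of the score in class $y$. If $\operatorname{sep}<1/(16\kappa)$, then
$$\mathbb E_0\mathcal S+\frac{\sigma_0}{4\sqrt\kappa}>\mathbb E_1\mathcal S-\frac{\sigma_1}{4\sqrt\kappa}.$$
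Every threshold lies below the left side or above the right side. So one of the two errors is at least $1/(16\kappa)$.

**(b)** Regard $\psi$ as taking values in the space of symmetric tensors of degrees $1,\dots,p$, and let $M$ be its dimension. Every nonzero linear functional of $\psi$ is a nonconstant polynomial. Hence $\psi(x)$ has nonsingular covariance in both classes, and the partial derivatives of $\psi$ at all points together span the space.

The polynomial map $(x_1,\dots,x_M)\mapsto\sum_t\psi(x_t)$ therefore has a surjective derivative somewhere, and hence almost everywhere. Tokens have densities, so this sum has a density in both classes.

By Prokhorov's theorem (see [20]), normalized i.i.d. sums with finite nonsingular covariance converge to a Gaussian in total variation if some partial sum has a density. Since $p<k$, both classes have the same mean $\mu=\mathbb E\psi(x)$. Thus the two laws of $\sqrt T(F_0-\mu)$ converge in total variation to two nondegenerate centered Gaussians. These are at total variation distance less than one, which proves the claim. ∎

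### B.4 Proof of Proposition 3.5

The Hermite expansion gives
$$\|\mathcal L^{\le q}\|_2^2=\mathbb E_{u,u'}\sum_{j_1+\dots+j_N\le q}\ \prod_{i=1}^Nh_{j_i}^2\langle u,u'\rangle^{j_i}.$$
A nonzero term has $\ell\le q/k$ nonzero indices, each at least $k$. By (14), the right side is at most
$$\sum_{\ell\le q/k}\binom N\ell\chi^\ell\,\mathbb E|\langle u,u'\rangle|^{k\ell}\le\sum_{\ell\ge0}\frac{\big(\chi N(q/d)^{k/2}\big)^\ell}{\ell!}=\exp\big(\chi N(q/d)^{k/2}\big).\qquad∎$$
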